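\documentclass[12pt,a4paper]{article}

\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Question}[Theorem]{Question}
\newtheorem{Note}[Theorem]{Note}

\newcommand{\E}{\mathbb E}

\title{A short proof that full digging can be suboptimal\\ in Alpern's Caching Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Alpern's Caching Game with two nuts, a hider buries the nuts in $n$ possible holes with total digging at most 1, and a searcher tries to find both with total digging at most $h$. Cs\'oka discovered that if $h$ and $n/h$ are large, then every optimal hiding strategy digs less than 1 with positive probability. His argument passes through two limit games.

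We give a short direct proof, using one explicit strategy for each player. It works whenever $h \ge 37$ and $n \ge 2h+10$. The same two strategies prove the version of the theorem for the double limit game. They also show that for $n \ge 3h$ and $h \to \infty$, an optimal hider digs at most $\frac{49}{64} + O(1/h)$ in expectation.
\end{abstract}

\section{Introduction}

A deeper nut takes longer to find, so one expects that a hider should use all the digging he is allowed. The main theorem of Cs\'oka \cite{csoka} says that this is false in Alpern's Caching Game with two nuts, if the searching time $h$ and the ratio $n/h$ are large. The reason is that the depth of a nut carries information. If the two depths always add up to 1, then the first nut tells the searcher exactly how deep the second one is.

We will turn this into a proof by a single rule. The searcher digs $m$ holes at the same speed, and \emph{if he finds a nut at depth $y$, then he opens about $ry$ new holes}, where $r$ is fixed in advance. Against nuts at depths $a$ and $b$ in different holes, he wins in about $m^2 + mra + mrb$ cases. This depends only on the total digging $a+b$. For suitable $m$ and $r$, its value at $a+b=1$ is more than any searcher can achieve against uniformly random depths, and this is the theorem.

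The whole proof is in Subsection~\ref{sec-main}. In Subsections~\ref{sec-gap} and~\ref{sec-limit}, we reuse it to bound the expected digging and to treat the double limit game. None of our proofs relies on an earlier result about the game.

\section{Alpern's Caching Game}

\begin{Def}
The game $G(n,h)$ has $n \ge 2$ holes and two identical nuts, and $h>0$ is a real number. A \textbf{point} is a pair $(x,y)$ of a hole $x$ and a depth $y \in (0,1]$. The hider puts the nuts at two points, with depths $a$ and $b$, say. His \textbf{total digging} $D$ is $a+b$ if the holes are different, and $\max(a,b)$ otherwise. This choice is called a \textbf{placement}, and it must satisfy $D \le 1$.

The searcher does not see the placement. He digs the holes from the top, possibly several at once, and the sum of the depths he reaches must be at most $h$. He notices a nut when he reaches it, and he wins if he finds both.
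\end{Def}

So a pure searching strategy consists of a \emph{first plan}, followed as long as nothing is found, and of a continuation for each point where the first nut may turn up. Both players may randomize. Strategies are assumed to be measurable, so that the winning probabilities are defined.

\begin{Def}
The \textbf{value} $v(n,h)$ is the infimum, over the hiding strategies, of the supremum of the searcher's winning probability. A hiding strategy is \textbf{optimal} if it attains this infimum, and it is \textbf{extremal} if $D=1$ almost surely. The same infimum over the extremal strategies only is denoted by $v_X(n,h)$.
\end{Def}

Clearly, $v_X(n,h) \ge v(n,h)$. All our bounds come from explicit strategies, so they remain valid if the infimum and the supremum are exchanged.

\subsection{Previous results}

The game is due to Alpern, Fokkink, Lidbetter and Clayton \cite{aflc}, who solved the two-nut case for $n \le 3$. Cs\'oka and Lidbetter \cite{cl} completed the case $n=4$. Cs\'oka \cite[Theorem 2.24]{csoka} proved that $v(n,h) \le \frac{2h^2}{n(n+1)}$, with equality for integers $h \le \frac{n+1}{2}$. For more nuts, see P\'alv\"olgyi \cite{palvolgyi} and J\'anosik, Mikl\'os, Simon and Z\'olomy \cite{jmsz}.

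The theorem we reprove is that $v_X(n,h) > v(n,h)$ if $h$ and $n/h$ are large enough. It is quoted in \cite{cl,jmsz}, but the only argument we know for it is the original one. There, two convergence theorems lead to a double limit game \cite[Theorems 2.6 and 2.8]{csoka}. Two lemmas describe the optimal searching strategies in its extremal version \cite[Lemmas 2.9 and 2.10]{csoka}. Finally, a case analysis on the support of an optimal hiding strategy shows that the two limit values differ \cite[Theorem 2.11]{csoka}. These five proofs are given as sketches, and they provide no explicit thresholds.

A shorter route can also be assembled from \cite{csoka}. The double limit game has value 2 by Theorem 2.13 there, and the case analysis mentions a mixture of two searching strategies which scores at least $1+\sqrt2$ against extremal hiders. For this route, one has to compute the two scores, optimize the mixture against all depths, and then return to the finite game by the convergence theorems. We also compare an upper and a lower bound, but our searching strategy makes these three steps unnecessary.

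\subsection{The direct proof}\label{sec-main}

\begin{Theorem}\label{main}
If $h \ge 37$ and $n \ge 2h+10$, then $v_X(n,h) > v(n,h)$. Consequently, for these parameters, every optimal hiding strategy has $D<1$ with positive probability.
\end{Theorem}

In particular, the conclusion holds if $h \ge 37$ and $n/h \ge 3$. We need one proposition for each player.

The hiding strategy is that of \cite[Proposition 2.14]{csoka}, and the bound is a slightly weaker form of Cs\'oka's bound quoted above. He uses a measure-preserving map to the times of discovery. We use a pointwise inequality instead.

\begin{Proposition}\label{hider}
Suppose that the hider chooses a uniform random ordered pair of different holes, and independently, a uniform random pair of depths from the triangle $a,b>0$, $a+b \le 1$. Then the searcher wins with probability at most $\frac{2h^2}{n(n-1)}$.
\end{Proposition}

\begin{proof}
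We measure sets of points by their total length, and sets of ordered pairs of points by the product measure. Both are denoted by $|\cdot|$. Fix a pure searching strategy, and let $W$ be the set of ordered pairs $(p,q)$ forming a placement in different holes against which it wins.

Let $A$ be the set of points reached by the first plan if it is never interrupted. For $p \in A$, let $R_p$ be the set of all points dug from the start of the game, if the searcher finds a nut at $p$ and nothing else. For $p \notin A$, let $R_p = \emptyset$. Then $|A| \le h$ and $|R_p| \le h$. With $\chi$ denoting the indicator, we claim that for all points $p$ and $q$,
\begin{equation*}
\chi\big((p,q) \in W\big) + \chi(p,q \in A) \le \chi(q \in R_p) + \chi(p \in R_q).
\end{equation*}
By symmetry, we may assume that the first plan reaches $p$ no later than $q$, where points outside $A$ are reached at time $\infty$. If $(p,q) \in W$, then the nut at $p$ is found first (or both at once), so $q \in R_p$. If $p,q \in A$, then $p$ has been dug by the time the first plan reaches $q$, so $p \in R_q$. This proves the claim.

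Integrating over $p$ and $q$ gives $|W| + |A|^2 \le 2h|A|$, and therefore
\begin{equation}\label{area}
|W| \le 2h|A| - |A|^2 \le h^2.
\end{equation}
The hider chooses $(p,q)$ uniformly from a set of measure $\frac{n(n-1)}{2}$, so the bound follows.
\end{proof}

Now we turn to the searcher. Digging several holes at the same speed, and searching to depth $1-y$ after a find at depth $y$, are known devices: see \cite[Theorems 2.26 and 2.38]{csoka} and the ``intelligent search'' of \cite{cl}. The new ingredient is that the number of new holes is proportional to $y$.

\begin{Proposition}\label{searcher}
Let $m$ and $r$ be positive integers with $m+r \le n$ and $1+\frac{(m+r)^2}{4r} \le h$. Then the following strategy wins against each placement with probability at least
\begin{equation*}
\frac{m(m-1+rD)}{n(n-1)},
\end{equation*}
where $D$ is the total digging of the placement.

The searcher orders the holes uniformly at random. He calls the first $m$ of them front holes, and the next $r$ reserve holes. He digs the front holes at the same speed until a nut appears, giving up at depth 1. If a nut appears at depth $y$, then he digs its hole to depth 1, the other front holes to depth $z = \max(y,1-y)$, and the first $\lceil ry \rceil$ reserve holes to depth $1-y$.
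\end{Proposition}

\begin{proof}
First, we check that he has enough time. If no nut appears, then he digs $m \le \frac{(m+r)^2}{4r} < h$. Otherwise, since $1-y \le z$ and $y(1-y) = z(1-z)$, he digs at most
\begin{equation*}
1 + (m-1)z + (ry+1)(1-y) \le 1 + z(m+r-rz) \le 1 + \frac{(m+r)^2}{4r} \le h.
\end{equation*}

Suppose that the nuts are in different holes, at depths $a$ and $b$. The positions of these holes in the ordering form one of $n(n-1)$ equally likely pairs. If one nut is at depth $y$, then the other is at depth at most $1-y$. Hence the searcher wins in the following disjoint cases.
\begin{itemize}
\item Both nuts are in front holes: $m(m-1)$ pairs.
\item The first nut is in a front hole, and the second is in one of the first $\lceil ra \rceil$ reserve holes: at least $mra$ pairs.
\item The second nut is in a front hole, and the first is in one of the first $\lceil rb \rceil$ reserve holes: at least $mrb$ pairs.
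\end{itemize}
Together, these are at least $m(m-1+rD)$ pairs.

If the nuts are in the same hole, then he wins whenever it is a front hole. This has probability $\frac mn$, which is enough because $m-1+rD \le n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $m = \lfloor h \rfloor - 2 \ge 35$ and $r = m+14$. Then $m+r \le 2h+10 \le n$, and
\begin{equation*}
1 + \frac{(m+r)^2}{4r} = 1 + m + \frac{49}{m+14} \le m+2 \le h.
\end{equation*}
Moreover, $m(m-1+r) = 2m^2+13m > 2(m+3)^2 > 2h^2$. So Proposition~\ref{searcher} with $D=1$ and Proposition~\ref{hider} give
\begin{equation*}
v_X(n,h) \ge \frac{m(m-1+r)}{n(n-1)} > \frac{2h^2}{n(n-1)} \ge v(n,h). \qedhere
\end{equation*}
\end{proof}

\begin{Note}
The condition on $n$ is sharp up to an additive constant. Indeed, if $h \le n \le 2h-1$, then it is optimal to put both nuts at depth 1 in the same uniform random hole \cite[Theorem 2.26]{csoka}, and this strategy is extremal.
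\end{Note}

\subsection{How much does an optimal hider dig?}\label{sec-gap}

With a few more holes, another choice of $m$ and $r$ shows that the hider leaves a constant fraction of his digging unused, on average.

\begin{Theorem}\label{gap}
Let $n \ge 3h$ and $h \to \infty$. Then $v_X(n,h) \ge \big(\frac{32}{27} - O(\frac1h)\big) \cdot v(n,h)$, and every optimal hiding strategy satisfies $\E(D) \le \frac{49}{64} + O(\frac1h)$. The implied constants are absolute.
\end{Theorem}

\begin{proof}
Let $m = \big\lfloor \frac89 (h-1) \big\rfloor$ and $r = 2m$. Then $m+r \le 3h \le n$ and $1+\frac{(m+r)^2}{4r} = 1+\frac98 m \le h$. By Proposition~\ref{searcher}, the searcher wins against any hiding strategy with probability at least
\begin{equation*}
\frac{m\big(m-1+2m\,\E(D)\big)}{n(n-1)} = \bigg( \frac{32}{81}\big(1+2\,\E(D)\big) - O\Big(\frac1h\Big) \bigg) \cdot \frac{2h^2}{n(n-1)}.
\end{equation*}
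The last factor is at least $v(n,h)$ by Proposition~\ref{hider}. Taking $\E(D)=1$ gives the first statement. Against an optimal hiding strategy, the large bracket must be at most 1, and this rearranges to the second statement.
\end{proof}

\subsection{The double limit game}\label{sec-limit}

Cs\'oka also states his theorem for a limit game. We prove this form as well, again without a convergence theorem.

\begin{Def}
In the \textbf{double limit game} with two nuts, the holes are the real numbers $x \ge 0$. The searcher digs adaptively as before, and the region he digs must have area at most 1. The hider chooses only the depths $a,b \ge 0$, with $a+b \le 1$. The score of the searcher is the Lebesgue measure of the set of pairs $(x,x')$ for which he would find both nuts at $(x,a)$ and $(x',b)$. The value of this game is denoted by $v^\infty$, and by $v_X^\infty$ if we require $a+b=1$.
\end{Def}

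In \cite{csoka}, these values are called $v(2,2)$ and $v_X(2,2)$, and Theorem 2.11 there separates them.\footnote{The inequality is printed there in the opposite direction. This is a misprint: restricting the hider cannot decrease the searcher's score, and the argument given there refutes equality. Also, it does not matter for us whether the depth of the digging is required to be monotone in $x$. Our upper bound does not assume this, and our searching strategy can be carried out with non-increasing depths.}

\begin{Theorem}\label{limit}
$v^\infty \le 2 < \frac{64}{27} \le v_X^\infty$.
\end{Theorem}

\begin{proof}
The proof of \eqref{area} applies word for word with area in place of total length and with $h=1$. So $|W| \le 1$ for every pure searching strategy. If the hider chooses $(a,b)$ uniformly from the triangle, which has area $\frac12$, then the expected score is $2|W| \le 2$.

For the lower bound, let $c = \frac89$. The searcher digs the interval $[0,c)$ evenly until a nut appears, giving up at depth 1. If a nut appears at depth $y$, then he digs $[0,c)$ to depth $z = \max(y,1-y)$, and $[c,\ c+2cy)$ to depth $1-y$. (A nut at depth 0 is found at the start, and the same rule is applied.) The area he digs is $c$ if he gives up, and otherwise it is
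\begin{equation*}
cz + 2cy(1-y) = cz(3-2z) \le \frac98 c = 1.
\end{equation*}
The three cases in the proof of Proposition~\ref{searcher} now give disjoint winning sets of pairs $(x,x')$, of measures $c^2$, $2c^2a$ and $2c^2b$. If $a+b=1$, then their sum is $3c^2 = \frac{64}{27}$.
\end{proof}

The constant $\frac{64}{27} \approx 2.37$ is slightly below the auxiliary bound $1+\sqrt2 \approx 2.41$ mentioned in \cite{csoka}, but any constant above 2 separates the two values.

\section{Concluding remarks}

The mechanism of the proof can be read from the identity
\begin{equation*}
\frac{(m+r)^2}{4r} = m + \frac{(r-m)^2}{4r}.
\end{equation*}
If $r=m \approx h$, then the searcher wins against an extremal hider for about $2h^2$ pairs of holes, which only matches Proposition~\ref{hider}. Adding $t$ reserve holes gains $mt$ pairs, while it costs only $\frac{t^2}{4r}$ more digging. The gain is linear in $t$ and the cost is quadratic. This is why a bounded number of extra holes already outweighs the rounding errors.

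We did not optimize the constants 37 and 10, and we did not determine $v_X(n,h)$ or $v_X^\infty$. We also leave the following question open.

\begin{Question}
For exactly which pairs $(n,h)$ does $v_X(n,h) > v(n,h)$ hold?
\end{Question}

\end{document}
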